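\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\K}{\mathcal K}
\newcommand{\Pset}{\mathcal P}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\slope}{\operatorname{sl}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\newcommand{\sbd}{\sigma_{\rm bd}}
\newcommand{\sout}{\sigma_{\rm out}}
\newcommand{\dH}{d_{\mathbb H}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf The Price of the Infeasible-Slope Condition\\ in Optimization with One Projection}
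\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A penalty method for a nonconvex constraint can postpone projection to its
last step if the slope of the constraint function is bounded below at all
infeasible points. This hypothesis concerns the function chosen to describe
the feasible set, so one may hope to secure it by describing the same set
differently. We study when this is possible and at what cost. Let $\kappa$
be the ratio of the smoothness constant to the slope bound. A set whose
boundary has reach $R>0$ has a description with finite $\kappa$ exactly when
it is diffeomorphic to a ball. In the plane, the best $\kappa$ is
$\Theta(R^{-3})$ in the worst case. In every dimension $d\geq6$ it grows
faster than any computable function of $1/R$, and for a fixed constant $R$ it
grows faster than any computable function of $d$. In the other direction,
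feasible points are always joined by feasible paths of length
$\exp(O(\kappa^2))$, and a construction from hyperbolic geometry shows that
this is sharp. Finally, we give an averaged slope condition that every set
with regular boundary can satisfy with polynomial constants. It still yields
an exactly feasible, nearly stationary point from any initialization, with
$\widetilde O(\epsilon^{-4})$ stochastic subgradients and one terminal
projection.
\end{abstract}

\section{Introduction}
Let $\B$ be the closed unit ball of $\R^d$. This paper is about the problem
\begin{equation}
    \min_{x\in\C} f(x),\qquad \C=\{x\in\B: g(x)\leq0\},
    \label{eq:problem}
\end{equation}
where $f$ is weakly convex and $g$ is a possibly nonconvex function with an
$L_g$-Lipschitz gradient. \citet{deng2026} showed that a nearly stationary
point of \eqref{eq:problem} can be found from any starting point with
$\widetilde O(\epsilon^{-4})$ stochastic subgradients and a single, final
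projection onto $\C$. They require two constants to be positive:
\begin{equation}
    \sbd:=\min_{x\in\B,\ g(x)=0}\norm{\nabla g(x)},\qquad
    \sout:=\inf_{x\in\B,\ g(x)>0}\dist\bigl(0,\nabla g(x)+N_\B(x)\bigr).
    \label{eq:sigmas}
\end{equation}
The first requirement is ordinary boundary regularity. The second is the
\emph{infeasible-slope condition}. Their complexity bound is polynomial in
$L_g/\sout$, and they give an example in which the first requirement holds
and the second fails.

Problem \eqref{eq:problem} depends on $g$ only through $\C$, whereas $\sout$
depends on the values of $g$ far from $\C$. A failure of the slope condition
might therefore be a modeling defect that a better choice of $g$ would cure.
This leads to our question:

\emph{Which feasible sets have some description that satisfies the
infeasible-slope condition, and how well conditioned is the best one?}

Classical Morse theory settles the first half. It does not settle the second,
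because it gives no control on constants. An upper bound needs a description
with no spurious critical point and with controlled curvature. A lower bound
must exclude all descriptions at once.

\paragraph{Our results.}
Write $\kappa(\C)$ for the infimum of $L_g/\min\{\sbd,\sout\}$ over all
descriptions of $\C$. Let $R$ be the radius of balls that can roll along both
sides of $\partial\C$. Boundary regularity alone is always attainable with
$L_g/\sbd=O(1/R)$.
\begin{itemize}
\setlength{\itemsep}{2pt}
\item \emph{Existence and the planar price.} The number $\kappa(\C)$ is finite
exactly when $\C$ is diffeomorphic to a ball (Theorem~\ref{thm:ball}). For
such sets in the plane, its worst-case value is $\Theta(R^{-3})$
(Theorem~\ref{thm:plane}).
\item \emph{Feasible paths.} In any dimension, two points of $\C$ are joined
within $\C$ by a path of length $\exp(O(\kappa(\C)^2))$. The exponent is
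optimal up to a constant factor (Theorem~\ref{thm:paths}).
\item \emph{Higher dimensions.} For $d\geq6$, the worst finite value of
$\kappa(\C)$ outgrows every computable function of $1/R$. Even when $R$ is an
absolute constant, it outgrows every computable function of $d$
(Theorem~\ref{thm:noncomputable}). Nonsmooth weakly convex penalties and
systems of constraints do not help.
\item \emph{A condition that every regular set can meet.} We allow infeasible
points of small slope, provided a random step from them lowers $g$ on
average. Every set with regular boundary has such a description with constants
polynomial in $d$ and $1/R$ (Theorem~\ref{thm:universal}). The one-projection
guarantee holds under this weaker condition, and $\sout$ disappears from the
stochastic complexity (Theorem~\ref{thm:algorithm}).
\end{itemize}

\section{Related Work}
\paragraph{One projection and global regularity.}
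The single final projection goes back to \citet{mahdavi2012} for convex
problems. Conditions like $\sout>0$ are also used for augmented Lagrangian and
exact-penalty methods \citep{sahin2019,yang2025}. \citet{liu2025} derive one
from a Slater-type assumption, and \citet{zuo2026} relate such conditions to
classical constraint qualifications. These works take the constraint functions
as given, while we optimize over them. From a feasible start,
\citet{davis2025} obtain the $\epsilon^{-4}$ rate on proximally smooth sets
with no global condition, by restoring feasibility at each step. The second
phase of our algorithm rests on the same locality.

\paragraph{Topology from gradient inequalities.}
It is classical that a gradient inequality yields a retraction onto the zero
set \citep{kurdyka1998}. The closest result in optimization is that of
\citet{boumal2026}, who characterize the minimizer sets of smooth globally
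Polyak--\L{}ojasiewicz functions up to diffeomorphism. Theorem~\ref{thm:ball}
is a statement of the same kind, proved by standard tools. Our main
contribution is the quantitative theory that follows it. \citet{gupta2021}
bound the lengths of gradient trajectories that lead to a solution set.
Theorem~\ref{thm:paths} concerns paths that stay inside the set. Its
construction uses the Hilbert embedding of the hyperbolic plane of
\citet{faraut1974} and an envelope of the type introduced by
\citet{lasry1986}.

\paragraph{Noncomputable bounds in geometry.}
\citet{nabutovsky1995} proved that, in $\R^d$ with $d\geq6$, a thick
hypersphere may have to become noncomputably thin during any isotopy to a
round sphere. The idea of turning Novikov's undecidability theorem into a
geometric lower bound is his, and Theorem~\ref{thm:noncomputable}(a) adapts it.
We use Lipschitz retractions in place of isotopies. This covers nonsmooth
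penalties and is dimension-free, which gives part~(b).

\paragraph{Benign landscapes.}
\citet{koditschek1990} proved the existence of navigation functions, whose
unwanted critical points are all unstable. Theorem~\ref{thm:universal} is a
quantitative statement in that spirit. It uses a soft minimum of distances, in
the manner of \citet{varadhan1967}. Random perturbation is the standard way to
leave saddle points \citep{ge2015}.

\section{Main Results}
\noindent\textbf{Notations.}~Throughout, $d\geq2$ and $\C$ is a nonempty
compact subset of $\frac12\B$. This fixes the margin between $\C$ and
$\partial\B$. We write $\Pset_D$ for Euclidean projection onto $D$, $N_\B$ for
the normal cone of $\B$, and $[t]_+=\max\{t,0\}$. The letter $c$ denotes
positive absolute constants that may differ between occurrences.

A \emph{description} of $\C$ is a function $g$ with an $L_g$-Lipschitz gradient
on an open convex neighborhood of $\B$ such that $\C=\{x\in\B:g(x)\leq0\}$. Its
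\emph{slope} is $\slope_g(x)=\dist(0,\nabla g(x)+N_\B(x))$. It is
\emph{admissible} if both constants in \eqref{eq:sigmas} are positive. Set
\[
    \kappa(\C):=\inf_{g\text{ admissible}}\frac{L_g}{\min\{\sbd,\sout\}},
    \qquad \inf\emptyset=\infty.
\]
A \emph{retraction} is a continuous map $\B\to\C$ that fixes every point of
$\C$. Let $\Lambda(\C)\in[0,\infty]$ be the least Lipschitz constant of a
retraction.

For $0<R\leq1/4$, call $\C$ \emph{$R$-regular} if each $p\in\partial\C$ has a
unit vector $n$ such that the open balls of radius $R$ centered at $p-Rn$ and
$p+Rn$ lie in $\C$ and in its complement, respectively. This is the geometric
form of boundary regularity. A description with $\sbd>0$ makes $\C$ regular
with $R=\min\{\sbd/L_g,1/4\}$, and an $R$-regular set has a description with
$L_g/\sbd\leq c/R$ (Appendix~\ref{app:gluing}). An \emph{$R$-regular ball} is
an $R$-regular set that is $C^1$-diffeomorphic to $\B$.

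\subsection{Admissible Sets and the Price in the Plane}

\begin{theorem}[\textbf{Sets with an admissible description}]
\label{thm:ball}
We have $\kappa(\C)<\infty$ if and only if $\C$ is an $R$-regular ball for some
$R>0$.
\end{theorem}

Thus no change of description can repair the disconnected example of
\citet[Appendix~C.5]{deng2026}, an annulus, or a thickened sphere. For balls,
only the size of the constant is at issue.

\begin{theorem}[\textbf{Sharp price in the plane}]
\label{thm:plane}
Let $d=2$. Every $R$-regular ball satisfies $\kappa(\C)\leq cR^{-3}$. For every
$R\leq1/200$, some $R$-regular ball satisfies $\kappa(\C)\geq R^{-3}/4000$.
\end{theorem}

\subsection{Feasible Paths and Higher Dimensions}
We next ask how far from convex a set with a given $\kappa$ can be.

\begin{theorem}[\textbf{Sharp length of feasible paths}]
\label{thm:paths}
\leavevmode
\begin{itemize}
\item[(a)] In every dimension, $\Lambda(\C)\leq2^{2+9\kappa(\C)^2}$. In
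particular, if $\kappa(\C)<\infty$, any $x,y\in\C$ are joined by a path in $\C$
of length at most $2^{2+9\kappa(\C)^2}\norm{x-y}$.
\item[(b)] For every integer $n\geq1$ there are a dimension $d$, a set $\C$
with $\kappa(\C)\leq1920\sqrt n$, and two points of $\C$ such that every path
in $\C$ between them has length at least $(e^n-2)/(16\sqrt n)$.
\end{itemize}
\end{theorem}

The two points in (b) are at distance at most one. Forbidding infeasible
points can therefore lengthen a trajectory by a factor
$\exp(\Theta(\kappa^2))$, and by no more.

\begin{theorem}[\textbf{Noncomputable price in higher dimensions}]
\label{thm:noncomputable}
There is an absolute constant $R_0>0$ such that the following hold for every
computable $F:\mathbb N\to\mathbb N$.
\begin{itemize}
\item[(a)] Fix $d\geq6$. For every sufficiently large integer $j$, some
$(1/j)$-regular ball $\C\subset\R^d$ has
$\min\{\kappa(\C),\Lambda(\C)\}>F(j)$.
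\item[(b)] For every sufficiently large $d$, some $R_0$-regular ball
$\C\subset\R^d$ has $\min\{\kappa(\C),\Lambda(\C)\}>F(d)$.
\end{itemize}
\end{theorem}

The sets in (b) have descriptions with $L_g/\sbd=O(1)$, and they have
admissible descriptions. Yet a tower of $d$ exponentials does not bound the
condition number of any admissible one.

\begin{remark}
The lower bound is not caused by using one smooth inequality.
Lemma~\ref{lem:retraction} bounds $\Lambda(\C)$ in terms of $\rho/\sigma$ for
any $\rho$-weakly convex penalty $p\geq0$ with zero set $\C$ and slope at least
$\sigma$ elsewhere. Examples are $\sum_i[g_i]_+$ and the norm of a smooth
constraint map. Theorem~\ref{thm:noncomputable} therefore also applies to
$\rho/\sigma$.
\end{remark}

\begin{remark}
The obstruction affects the iterates as well as the analysis. Take $f=0$, any
description $g$, and $\beta\geq2\lambda L_g$. The exact penalized proximal map
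\begin{equation}
    Q(x)=\argmin_{y\in\B}\Bigl\{f(y)+\lambda[g(y)]_++\frac\beta2\norm{y-x}^2\Bigr\}
    \label{eq:prox}
\end{equation}
is then $2$-Lipschitz and fixes $\C$. If $k$ steps bring every point of $\B$
within $R/2$ of an $R$-regular $\C$, then $\Pset_\C\circ Q^k$ is a
$2^{k+1}$-Lipschitz retraction. Hence $k\geq\log_2\Lambda(\C)-1$. This concerns
worst-case starts for a continuous iteration. It is not an oracle lower bound
for arbitrary algorithms.
\end{remark}

\subsection{One Projection under an Averaged Slope Condition}
A randomized method need not define a retraction, which suggests the following
relaxation. Here $\xi$ is uniform on the unit sphere.

\begin{assumption}[Averaged slope]
\label{ass:averaged}
The description $g$ has $\sbd>0$. There are $\sigma,r,\delta>0$ such that every
$x\in\B$ with $g(x)>0$ satisfies
\[
    \slope_g(x)\geq\sigma\qquad\text{or}\qquad
    \E\,g\bigl(\Pset_\B(x+r\xi)\bigr)\leq g(x)-\delta.
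\]
\end{assumption}

Every admissible description satisfies this assumption with $\sigma=\sout$.

\begin{theorem}[\textbf{Every regular set has an averaged-slope description}]
\label{thm:universal}
Every $R$-regular set $\C\subset\R^d$, of any topology, has a description that
satisfies Assumption~\ref{ass:averaged} with
\[
    \sbd=1,\quad \max_\B|g|\leq2,\quad L_g=O(d/R),\quad
    \sigma=\tfrac1{60},\quad r=\Theta(R/d),\quad \delta=\Theta(R/d^2).
\]
\end{theorem}

\begin{algorithm}[t]
\caption{Perturbed Start with One Projection}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Any $x\in\B$, and budgets $T,K$.
\WHILE{$g(x)>0$}
\STATE $x\gets\Pset_\B(x-\nabla g(x)/L_g)$.
\STATE If $g(x)>0$ and $\slope_g(x)<\sigma$, set $x\gets\Pset_\B(x+r\xi)$ with a fresh $\xi$.
\ENDWHILE
\STATE Set $\lambda=10G_f/\sbd$ and $\beta=2(\ell+\lambda L_g)$.
\STATE From $x_0=x$, run Algorithm~1 of \citet{deng2026}: for $t=0,\ldots,T-1$,
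approximate $Q(x_t)$ by a point $x_{t+1}$, using $K$ stochastic subgradient steps over $\B$.
\STATE \textbf{Return} $\hat x\in\Pset_\C(x_J)$, with $J$ uniform on $\{0,\ldots,T-1\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\textbf{One projection without the global slope condition}]
\label{thm:algorithm}
Let $f$ be $\ell$-weakly convex and $G_f$-Lipschitz on an open convex
neighborhood of $\B$, with unbiased stochastic subgradients of norm at most
$G_f$. Let Assumption~\ref{ass:averaged} hold and let $0<\epsilon\leq G_f$. The
expected number of rounds of the loop in Algorithm~\ref{alg:main} is at most
\[
    1+\bigl(\max\nolimits_\B g-\min\nolimits_\B g\bigr)\max\{8L_g/\sigma^2,\ 1/\delta\}.
\]
There are budgets with $TK=\widetilde O(G_f\beta^3\epsilon^{-4})$ such that,
with probability at least $2/3$, some $y\in\C$, $v\in\partial f(y)$ and
$\mu\in[0,\lambda]$ satisfy
\[
    \norm{\hat x-y}\leq2\epsilon/\beta,\qquad
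    \norm{v+\mu\nabla g(y)}\leq\epsilon,\qquad \mu g(y)=0.
\]
The output is always feasible, and only the last line projects onto $\C$.
\end{theorem}

\begin{remark}
For the description in Theorem~\ref{thm:universal}, the loop takes $O(d^2/R)$
expected rounds, including on the sets of Theorem~\ref{thm:noncomputable}. Our
constructions show what each assumption demands of the set. We do not claim
that the resulting descriptions are cheap to evaluate.
\end{remark}

\section{Proof Overview}
\noindent\textbf{The Plane: Measure Depth Inside Pockets.}~An $R$-regular disk
can enclose a dead-end channel of width $O(R)$ and length $\Omega(1/R)$.
Gradient ascent from the dead end gains $\Omega(\sout/R)$ before it exits,
while smoothness keeps $g=O(L_gR^2)$ between the walls. This gives the lower
bound. For the upper bound, we use the distance to the convex hull of $\C$
outside the hull, and minus the intrinsic depth inside each pocket. Pockets
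have nonpositive curvature, so this function has a unit gradient at every
infeasible point. Its range is $O(1/R)$, and cutting it off across a band of
width $\Theta(R)$ costs curvature $O(R^{-3})$.

\medskip
\noindent\textbf{Feasible Paths: Iterate the Proximal Map, Then Embed a
Horocycle.}~The slope condition forces $O(\kappa^2)$ proximal steps to carry
all of $\B$ into $\C$, and each step is $2$-Lipschitz. For sharpness, we embed
the hyperbolic plane so that distance $n$ becomes about $\sqrt n$. A horocycle
arc of length about $e^n$ then fits in a ball of radius $O(\sqrt n)$. The
description of its tubular neighborhood is a minimum over probability measures.
Where the gradient is small, convexity of hyperbolic distance forces the
optimal measure to be a single atom, and a height term forces that atom onto
the horocycle.

\medskip
\noindent\textbf{Higher Dimensions: Certify That No Retraction Exists.}~The
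absence of a $k$-Lipschitz retraction onto a regular semialgebraic set has a
finite certificate. A computable bound on $\Lambda$ would therefore let us tell
balls from sets that are not simply connected, which is undecidable. Spreading
a set over many coordinates makes $R$ constant and changes $\Lambda$ by a
computable factor.

\medskip
\noindent\textbf{The Averaged Condition: Make Cancellation Useful.}~The gradient
of a soft minimum of distances is an average of unit vectors. If the average is
small, the vectors have large variance, and the Laplacian is negative. Random
steps then make progress. Once a feasible point is reached, boundary regularity
keeps every exact proximal point feasible.

\section{Conclusion}
The infeasible-slope condition confines the feasible set to be a ball. Beyond
boundary regularity, it costs a factor $\Theta(R^{-2})$ in the plane and a
noncomputable factor from dimension six on. Its averaged form has polynomial
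cost on every regular set and supports the same one-projection guarantee. We
have not determined the growth of $\kappa$ in dimensions three to five, or
whether Theorem~\ref{thm:universal} needs its dependence on $d$.

\begin{thebibliography}{99}
\small
\bibitem[Basu et~al.(2006)]{basu2006} S.~Basu, R.~Pollack, and M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.
\bibitem[Bishop(2008)]{bishop2008} R.~L.~Bishop. The intrinsic geometry of a Jordan domain. \emph{Int. Electron. J. Geom.}, 1, 2008.
\bibitem[Boumal et~al.(2026)]{boumal2026} N.~Boumal, C.~Criscitiello, and Q.~Rebjock. Smooth, globally Polyak--\L{}ojasiewicz functions are nonlinear least-squares. arXiv:2604.07972, 2026.
\bibitem[Bridson and Haefliger(1999)]{bridson1999} M.~R.~Bridson and A.~Haefliger. \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.
\bibitem[Chernavsky and Leksine(2006)]{chernavsky2006} A.~V.~Chernavsky and V.~P.~Leksine. Unrecognizability of manifolds. \emph{Ann. Pure Appl. Logic}, 141, 2006.
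\bibitem[Davis et~al.(2025)]{davis2025} D.~Davis, D.~Drusvyatskiy, and Z.~Shi. Stochastic optimization over proximally smooth sets. \emph{SIAM J. Optim.}, 35, 2025.
\bibitem[Deng et~al.(2026)]{deng2026} Y.~Deng, M.~M.~Kalan, E.~J.~Neugut, and M.~Mahdavi. Constrained nonconvex stochastic optimization with one projection. arXiv:2609.34099, 2026.
\bibitem[Dranishnikov and Repov\v{s}(1993)]{dranishnikov1993} A.~N.~Dranishnikov and D.~Repov\v{s}. Embeddings up to homotopy type in Euclidean space. \emph{Bull. Austral. Math. Soc.}, 47, 1993.
\bibitem[Faraut and Harzallah(1974)]{faraut1974} J.~Faraut and K.~Harzallah. Distances hilbertiennes invariantes sur un espace homog\`ene. \emph{Ann. Inst. Fourier}, 24, 1974.
\bibitem[Federer(1959)]{federer1959} H.~Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.}, 93, 1959.
\bibitem[Ge et~al.(2015)]{ge2015} R.~Ge, F.~Huang, C.~Jin, and Y.~Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. In \emph{COLT}, 2015.
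\bibitem[Gupta et~al.(2021)]{gupta2021} C.~Gupta, S.~Balakrishnan, and A.~Ramdas. Path length bounds for gradient descent and flow. \emph{J. Mach. Learn. Res.}, 22, 2021.
\bibitem[Hirsch(1962)]{hirsch1962} M.~W.~Hirsch. Smooth regular neighborhoods. \emph{Ann. of Math.}, 76, 1962.
\bibitem[Hirsch(1976)]{hirsch1976} M.~W.~Hirsch. \emph{Differential Topology}. Springer, 1976.
\bibitem[Koditschek and Rimon(1990)]{koditschek1990} D.~E.~Koditschek and E.~Rimon. Robot navigation functions on manifolds with boundary. \emph{Adv. Appl. Math.}, 11, 1990.
\bibitem[Kurdyka(1998)]{kurdyka1998} K.~Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier}, 48, 1998.
\bibitem[Lasry and Lions(1986)]{lasry1986} J.-M.~Lasry and P.-L.~Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 55, 1986.
\bibitem[Liu and Xu(2025)]{liu2025} W.~Liu and Y.~Xu. A SPIDER-type stochastic subgradient method for expectation-constrained nonconvex nonsmooth optimization. arXiv:2501.19214, 2025.
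\bibitem[Mahdavi et~al.(2012)]{mahdavi2012} M.~Mahdavi, T.~Yang, R.~Jin, S.~Zhu, and J.~Yi. Stochastic gradient descent with only one projection. In \emph{NeurIPS}, 2012.
\bibitem[Milnor(1965)]{milnor1965} J.~Milnor. \emph{Lectures on the h-Cobordism Theorem}. Princeton University Press, 1965.
\bibitem[Nabutovsky(1995)]{nabutovsky1995} A.~Nabutovsky. Non-recursive functions, knots ``with thick ropes,'' and self-clenching ``thick'' hyperspheres. \emph{Comm. Pure Appl. Math.}, 48, 1995.
\bibitem[Palais(1960)]{palais1960} R.~S.~Palais. Extending diffeomorphisms. \emph{Proc. Amer. Math. Soc.}, 11, 1960.
\bibitem[Rad\'o(1962)]{rado1962} T.~Rad\'o. On non-computable functions. \emph{Bell System Tech. J.}, 41, 1962.
\bibitem[Sahin et~al.(2019)]{sahin2019} M.~F.~Sahin, A.~Eftekhari, A.~Alacaoglu, F.~Latorre, and V.~Cevher. An inexact augmented Lagrangian framework for nonconvex optimization with nonlinear constraints. In \emph{NeurIPS}, 2019.
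\bibitem[Varadhan(1967)]{varadhan1967} S.~R.~S.~Varadhan. On the behavior of the fundamental solution of the heat equation with variable coefficients. \emph{Comm. Pure Appl. Math.}, 20, 1967.
\bibitem[Yang et~al.(2025)]{yang2025} M.~Yang, G.~Li, Q.~Hu, Q.~Lin, and T.~Yang. Single-loop algorithms for stochastic non-convex optimization with weakly-convex constraints. arXiv:2504.15243, 2025.
\bibitem[Zuo et~al.(2026)]{zuo2026} S.~Zuo, Q.~Lin, W.~Liu, and Y.~Xu. Constraint qualifications and regularity conditions for nonlinear constraint systems. arXiv:2611.00526, 2026.
\end{thebibliography}

\appendix
\section{Regular Sets and Their Descriptions}

\subsection{A Gluing Lemma}
\label{app:gluing}
Suppose $\sbd>0$, and put $R=\min\{\sbd/L_g,1/4\}$. For $p\in\partial\C$,
$n=\nabla g(p)/\norm{\nabla g(p)}$ and $p+v\in\B$, smoothness gives
\[
    \left|\frac{g(p+v)}{\norm{\nabla g(p)}}-\ip nv\right|\leq\frac{\norm v^2}{2R}.
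\]
So $g<0$ on the inner tangent ball of radius $R$ and $g>0$ on the outer one.
Thus $\C$ is $R$-regular.

Now let $\C$ be $R$-regular, and let $s$ be the signed distance to
$\partial\C$, positive outside $\C$. We use the following standard facts
\citep[see][Section~4]{federer1959}. The boundary is a $C^{1,1}$ hypersurface
of reach at least $R$, and its unit normal is $(1/R)$-Lipschitz. On
$\{|s|<R\}$, the function $s$ is $C^1$ and $\nabla s$ is the normal at the
nearest boundary point. On $\{|s|\leq R/2\}$, the nearest-point map is
$2$-Lipschitz, so $\nabla s$ is $(2/R)$-Lipschitz.

Fix smooth nondecreasing functions $\psi:\R\to[-3,3]$ and $\chi:\R\to[0,1]$.
We require $\psi(t)=t$ for $|t|\leq2$, $\psi'(t)=0$ for $|t|\geq3$, $\chi(t)=0$
for $t\leq1$, and $\chi(t)=1$ for $t\geq2$. Put $a=R/100$.

\begin{lemma}[Gluing an exterior function to the boundary]
\label{lem:glue}
On $\{s>a/2\}$, let $u\geq0$ be $C^1$, with $\norm{\nabla u}\leq1$ and
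$\nabla u$ locally $H$-Lipschitz. Suppose that
\[
    u\leq M,\qquad \ip{\nabla u}{\nabla s}\geq-\tfrac12\norm{\nabla u}
    \qquad\text{on }\{a\leq s\leq3a\}.
\]
Then $g=a\psi(s/a)+\chi(s/a)u$ is a description of $\C$ with $\sbd=1$ and
$L_g\leq c(H+a^{-1}+Ma^{-2})$. Moreover, $\norm{\nabla g}\geq1/2$ on
$\{0\leq s\leq2a\}$, $\norm{\nabla g}\geq\norm{\nabla u}/2$ on $\{s\geq2a\}$,
and $g-u$ is constant on $\{s\geq3a\}$.
\end{lemma}

\begin{proof}
The function $g$ has the sign of $s$, and equals $s$ near $\partial\C$. Its
gradient is $A+W$, where
\[
    A=\bigl(\psi'(s/a)+a^{-1}\chi'(s/a)u\bigr)\nabla s,\qquad W=\chi(s/a)\nabla u,
\]
and $A=0$ for $|s|\geq3a$. The product rule gives the bound on $L_g$ locally,
and hence on all of $\R^d$. The coefficient of $\nabla s$ is nonnegative, so
$\ip AW\geq-\frac12\norm A\norm W$. Therefore
$\norm{A+W}^2\geq\frac34\max\{\norm A,\norm W\}^2$. Finally, $\norm A\geq1$ for
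$0\leq s\leq2a$, and $W=\nabla u$ for $s\geq2a$.
\end{proof}

The choice $u=0$ gives a description with $L_g/\sbd\leq c/R$.

\subsection{Proof of Theorem~\ref{thm:ball}}
\paragraph{Necessity.}
Let $g$ be admissible. We have seen that $\C$ is regular. At each point $x$ of
the compact set $D=\{x\in\B:g(x)\geq0\}$, choose $w$ with
$\ip{\nabla g(x)}w<0$, and also with $\ip xw<0$ if $\norm x=1$. In the latter
case $\nabla g(x)$ is not a nonpositive multiple of $x$, so
$w=-x-\nabla g(x)/\norm{\nabla g(x)}$ works. A partition of unity gives a
smooth, compactly supported vector field with the same two properties. Let
$\varphi_t$ be its flow.

On $D$, the function $g$ decreases along the flow at a rate bounded away from
zero. Hence the trajectory from $\omega\in\partial\B$ stays in $\B$ and crosses
$\partial\C$ exactly once, transversally. The crossing time $\tau(\omega)$ is
$C^1$ by the implicit function theorem. Running the flow backward shows that
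$D=\{\varphi_t(\omega):0\leq t\leq\tau(\omega)\}$. For $t_*>2\max\tau$, the map
$(\omega,t)\mapsto\varphi_t(\omega)$ embeds $\partial\B\times[0,t_*]$ as a
collar in $\B$. Take a smooth $\zeta$ with $\zeta(0)=1$, $\zeta=0$ near $t_*$,
and $|\zeta'|\leq2/t_*$. The map
$(\omega,t)\mapsto(\omega,t+\tau(\omega)\zeta(t))$, extended by the identity,
is a $C^1$ diffeomorphism from $\B$ onto $\C$.

\paragraph{Sufficiency.}
Let $\tilde s$ be a mollification of $s$, and put
$g_1=s+\chi(16s/R)(\tilde s-s)$. As the mollification radius shrinks, $g_1$ and
$\tilde s$ tend to $s$ uniformly, and in $C^1$ on $\{|s|\leq R/2\}$. For a small
radius, $g_1$ has the sign of $s$, we have
$\ip{\nabla g_1}{\nabla\tilde s}>0$ on that band, and
$\widetilde\C=\{g_1\leq R/4\}\subset\inte\B$ has smooth boundary. The preceding
flow argument, with the field $-\nabla\tilde s$, shows that $\widetilde\C$ is
$C^1$-diffeomorphic to $\C$. It is therefore smoothly diffeomorphic to $\B$
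\citep[Chapter~2]{hirsch1976}.

By the disc theorem \citep{palais1960}, some diffeomorphism $\Phi$ of $\R^d$,
compactly supported in $\inte\B$, maps $\widetilde\C$ onto $\frac12\B$. Put
$u=\norm\Phi^2-1/4$. Then $\nabla u\neq0$ on $\{u\geq0\}$, and $\nabla u(x)=2x$
near $\partial\B$. On $\partial\widetilde\C$, $\nabla u$ is a positive multiple
of $\nabla g_1$. So there is $\eta\in(0,R/8)$ with
$\ip{\nabla u}{\nabla g_1}>0$ on $\{R/4\leq g_1\leq R/4+\eta\}$. Choose a smooth
$\psi_1$ with $\psi_1(0)=0$ whose derivative is positive on $(-R/4,R/4+\eta)$
and zero elsewhere. Then $g=\psi_1(g_1)+[u]_+^2$ describes $\C$. Its gradient
does not vanish on $\{g\geq0\}$ and is a positive multiple of $x$ on
$\partial\B$. By compactness, $g$ is admissible. \qed

\section{Proofs for Planar Sets}

\subsection{An Exterior Function with Unit Gradient}
\begin{lemma}[Signed depth]
\label{lem:depth}
Let $\C\subset\R^2$ be an $R$-regular ball with convex hull $\K$. There is a
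$C^1$ function $h$ on $\R^2\setminus\C$ such that:
\begin{itemize}
\item[(i)] $h=\dist(\cdot,\K)$ outside $\K$, and $-2/R\leq h\leq0$ on $\K\setminus\C$;
\item[(ii)] $\norm{\nabla h}=1$, and $\nabla h$ is locally $(4/a)$-Lipschitz on $\{s>a/2\}$;
\item[(iii)] $\ip{\nabla h}{\nabla s}\geq-1/2$ on $\{0<s\leq3a\}$.
\end{itemize}
\end{lemma}

\begin{proof}
The set $\partial\K\setminus\C$ is a union of disjoint open segments with
endpoints in $\C$. Call them \emph{lids}. Each lid $I$ is a crosscut of the
exterior of $\C$. It cuts off a bounded Jordan domain $P$, its \emph{pocket},
whose boundary consists of $I$ and an arc of $\partial\C$. The pockets are
exactly the components of $\inte\K\setminus\C$, since a path from such a
component to infinity that avoids $\C$ must leave $\K$ through a lid.

A closed Jordan domain with rectifiable boundary is a CAT(0) space in its
intrinsic metric \citep{bishop2008}. In such a space, local geodesics are
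geodesics, and the distance to a compact convex subset is convex along
geodesics \citep[II.1.4 and II.2.5]{bridson1999}. The segment $\bar I$ is convex
in $\bar P$. Define $h=\dist(\cdot,\K)$ outside $\inte\K$. On each pocket, let
$-h$ be the intrinsic distance in $\bar P$ to $\bar I$. Near a point of a lid,
$h$ is the signed distance to the line of the lid. Thus $h$ is locally
$1$-Lipschitz on $\R^2\setminus\C$.

\emph{Proof of (i).} The band $\{|s|<R\}$ has area
$2R\operatorname{length}(\partial\C)$ and lies in $\frac34\B$. So
$\operatorname{length}(\partial\C)\leq1/R$. From a point of $P$, walk straight
to $\partial P$ and then along $\partial\C$ to $\bar I$. This path has length at
most $1+1/R\leq2/R$.

\emph{Proof of (ii).} We claim that each $x\notin\C$ has a unit vector $e$ with
\begin{equation}
    h(x+te)=h(x)+t\qquad\text{for }|t|<s(x).
    \label{eq:line}
\end{equation}
If $x\notin\inte\K$, let $e$ be the outward normal of $\K$ along which $x$ lies.
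The segment in \eqref{eq:line} avoids $\C$, so it can enter $\K$ only
perpendicularly through a lid. This gives \eqref{eq:line}.

If $x\in P$, let $e$ be the initial direction of the shortest path $\gamma$ from
$x$ to $\bar I$. This path is straight until it meets $\partial P$. If it first
does so on $I$, it arrives perpendicularly, and its straight continuation
leaves $\K$ along the normal. This proves \eqref{eq:line} for $t\geq0$. Now
prolong $\gamma$ straight backward from $x$. While it remains in $P$, the
prolonged path is a local geodesic, and hence a geodesic. Traverse it away from
the lid. The distance to $\bar I$ is convex and $1$-Lipschitz along it, and has
slope one on $\gamma$. So the slope remains one. In particular, the
prolongation cannot reach the lid, and \eqref{eq:line} holds for $t<0$.

Put $t=s(x)/2$. The function $h$ is $1$-Lipschitz on the open disk of radius
$s(x)$ about $x$. For $\norm v<s(x)$, comparison with $x\pm te$ gives
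\[
    t-\norm{v-te}\leq h(x+v)-h(x)\leq\norm{v+te}-t.
\]
Since $\norm{te\pm v}\leq t\pm\ip ev+\norm v^2/(2t)$, we obtain
$|h(x+v)-h(x)-\ip ev|\leq\norm v^2/s(x)$. Thus $\nabla h(x)=e$. On $\{s>a/2\}$,
both $h$ and $-h$ are locally $(4/a)$-weakly convex, which proves (ii).

\emph{Proof of (iii).} Suppose that the ray $x+te$, $t\geq0$, first meets $\C$
at $z=x+t_0e$. Then $x$ lies in a pocket $P$, and $[x,z]$ is an initial piece of
$\gamma$. The point $z$ is not an endpoint of $I$. Otherwise the line of the lid
would be tangent to $\partial\C$ at $z$, with $x$ strictly on its inner side,
and $[x,z)$ would meet the inner tangent disk at $z$. Hence $\gamma$ continues
beyond $z$, and $\partial P$ is $C^1$ near $z$. It follows that $e$ is tangent
to $\partial\C$ at $z$, since a transversal arrival would give $\gamma$ a corner
that could be cut within $\bar P$.

Let $\phi(t)=s(x+te)$ until the ray meets $\C$, and let $\phi(t)=0$ afterward.
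On $[0,R/4]$ we have $0\leq\phi\leq R/2$. By the tangency just proved, $\phi'$
is $(2/R)$-Lipschitz there. Thus
$0\leq\phi(R/4)\leq3a+\phi'(0)R/4+R/16$, and
$\ip e{\nabla s(x)}=\phi'(0)\geq-0.37$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:plane}}
\paragraph{Upper bound.}
Apply Lemma~\ref{lem:glue} to $u=h+2/R$, with $H=4/a$ and $M=3/R$. The
resulting description has $L_g\leq cR^{-3}$, and $\norm{\nabla g}\geq1/2$
wherever $g\geq0$. For $\norm x=1$, the vector $\nabla g(x)$ is the unit vector
from $\Pset_\K(x)\in\frac12\B$ toward $x$. So $\ip{\nabla g(x)}x\geq1/3$, and
adding an element of $N_\B(x)$ only increases this inner product. Therefore
$\sout\geq1/3$.

\paragraph{Lower bound.}
Let $k=\lfloor1/(200R)\rfloor\geq1/(400R)$. Join the segments
$[-\frac1{10},\frac1{10}]\times\{20Ri\}$, $i=0,\ldots,k$, by semicircles of
radius $10R$, alternately on the right and on the left. This gives a simple arc
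$\Gamma$ starting at $q=(-\frac1{10},0)$. Let $\Gamma'$ consist of the two arcs
parallel to $\Gamma$ at distance $3R$, joined by a semicircle of radius $3R$
around $q$. The simple arc $\Gamma'$ has radii of curvature at least $3R$, and
its distinct strands are at least $6R$ apart. Its closed $R$-neighborhood
$\C\subset\frac12\B$ is therefore an $R$-regular ball. It encloses a channel of
width $4R$ along $\Gamma$, which is closed at the end containing $q$.

Let $g$ be any admissible description. Follow
$\dot x=\nabla g/\norm{\nabla g}$ from $q$. The value of $g$ grows at rate at
least $\sout$, so the curve stays infeasible and reaches $\partial\B$ in finite
time. On the way, it traverses $k$ straight corridors of length $1/5$ and then
meets the middle cross-section of the last corridor, at some point $y$. This
cross-section is a segment of length $4R$ with both endpoints in $\C$. Hence
\[
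    \frac{\sout}{2000R}\leq\frac{k\sout}5\leq g(y)\leq\frac{L_g(4R)^2}8,
\]
and $L_g/\sout\geq R^{-3}/4000$. \qed

\section{Proofs for Feasible Paths}

\subsection{A Lipschitz Retraction}
\begin{lemma}[Retraction from a penalty]
\label{lem:retraction}
Let $p\geq0$ be $\rho$-weakly convex on an open convex neighborhood of $\B$,
with $\rho>0$ and $\{x\in\B:p(x)=0\}=\C$. Suppose that
$\dist(0,\partial p(x)+N_\B(x))\geq\sigma>0$ on $\B\setminus\C$. Then
$\Lambda(\C)\leq2^{2+9\rho^2/\sigma^2}$.
\end{lemma}

\begin{proof}
Let $Qx=\argmin_{y\in\B}\{p(y)+\rho\norm{y-x}^2\}$. This map fixes $\C$, and
$2\rho(x-Qx)\in\partial p(Qx)+N_\B(Qx)$. Weak convexity gives
$\norm{Qx-Qx'}^2\leq2\ip{x-x'}{Qx-Qx'}$, so $Q$ is $2$-Lipschitz. Comparison
with a point of $\C$ gives $p(Qx)\leq9\rho/4$ for $x\in\B$. If $Qx\notin\C$,
then $2\rho\norm{x-Qx}\geq\sigma$, and so $p(Qx)\leq p(x)-\sigma^2/(4\rho)$.
Consequently, $Q^kx\notin\C$ implies
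\[
    0<p(Q^kx)\leq\frac{9\rho}4-(k-1)\frac{\sigma^2}{4\rho}.
\]
For $k=\lceil1+9\rho^2/\sigma^2\rceil$ this is impossible. Thus $Q^k$ is a
$2^k$-Lipschitz retraction.
\end{proof}

To prove Theorem~\ref{thm:paths}(a), take $p=[g]_+$, $\rho=L_g$ and
$\sigma=\sout$, and pass to the infimum over admissible $g$. The infimum
defining $\Lambda$ is attained by the Arzel\`a--Ascoli theorem. The image of the
segment $[x,y]$ under an optimal retraction is the required path.

\subsection{Proof of Theorem~\ref{thm:paths}(b)}
\paragraph{The embedding.}
In the upper half-plane model of the hyperbolic plane, with distance $\dH$, put
\[
    X=\{z:z_2\geq1,\ z_1^2+z_2^2\leq e^{2n}\},\qquad
    \Gamma=\{z\in X:z_2=1\},\qquad b(z)=\log z_2.
\]
The set $X$ is compact. It is geodesically convex, being the intersection of a
horoball and a half-plane. Along a unit-speed geodesic, $b$ equals $\pm t$ or
$-\log\cosh(t-t_0)$ up to a constant. So its first two derivatives are bounded
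by one in absolute value.

Let $k_z$ be the coordinate of $z$ in the Klein disk centered at $o=(0,1)$, so
that
\[
    \cosh\dH(z,w)=\frac{1-\ip{k_z}{k_w}}{\sqrt{(1-\norm{k_z}^2)(1-\norm{k_w}^2)}}.
\]
For an integer $N$, define
\[
    \iota(z)=\bigl(k_z^{\otimes j}/\sqrt j\bigr)_{j=1}^N\in\R^d,\qquad
    D(z,w)=\tfrac12\norm{\iota(z)-\iota(w)}^2 .
\]
Expanding $-\log(1-t)=\sum_jt^j/j$ shows that $D$ increases to $\log\cosh\dH$ as
$N\to\infty$. The convergence holds with all derivatives on compact sets. Since
$\cosh\dH(z,o)=(z_1^2+z_2^2+1)/(2z_2)\leq e^{2n}$ on $X$, we have
$\norm\iota\leq2\sqrt n$ there.

Let $\gamma$ be a unit-speed geodesic in $X$. For $i=1,2$, the number
$\norm{(\iota\circ\gamma)^{(i)}(t)}^2$ equals
$-\partial_t^i\partial_{t'}^iD(\gamma(t),\gamma(t'))$ at $t'=t$. As
$D(\gamma(t),\gamma(t'))\to\log\cosh(t-t')$, these numbers tend uniformly to $1$
and $2$. Put $\theta=1/10$. Fix $N$ so large that, for all such $\gamma$ and all
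$w\in X$,
\begin{equation}
    \norm{(\iota\circ\gamma)'},\ \norm{(\iota\circ\gamma)''}\leq2,\qquad
    \left|\frac{d^i}{dt^i}(D-\log\cosh\dH)(\gamma(t),w)\right|\leq\theta\quad(i=0,1,2).
    \label{eq:approx}
\end{equation}

\paragraph{The description.}
For a probability measure $\mu$ on $X$, write $m_\mu=\int\iota\,d\mu$. Define
\begin{equation}
    V(x)=\min_\mu\left\{\norm{x-m_\mu}^2+
    \int\Bigl(\tfrac12\norm{\iota(z)-m_\mu}^2+\theta b(z)\Bigr)d\mu(z)\right\}.
    \label{eq:envelope}
\end{equation}
The minimum exists by weak compactness. The expression in braces equals
\begin{equation}
    \norm x^2-2\ip x{m_\mu}+\tfrac12\norm{m_\mu}^2
    +\int\bigl(\tfrac12\norm\iota^2+\theta b\bigr)d\mu.
    \label{eq:expanded}
\end{equation}
The minimum of the last integral over measures with a given mean is a closed
convex function of that mean. Hence $V(x)=\norm x^2-G^*(2x)$, where $G^*$ is the
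conjugate of a closed $1$-strongly convex function. It follows that $\nabla V$
is $6$-Lipschitz and that $\nabla V(x)=2(x-m_\mu)$ for every optimal $\mu$. As
$b\geq0$ on $X$, we also have $V\geq\norm{\nabla V}^2/4$.

\begin{lemma}[Small gradients occur only near the horocycle]
\label{lem:atom}
If $\norm{\nabla V(x)}\leq\theta/4$, then there is $z\in\Gamma$ with
$V(x)=\norm{x-\iota(z)}^2=\norm{\nabla V(x)}^2/4$.
\end{lemma}

\begin{proof}
Let $\mu$ be optimal, and put $v=\nabla V(x)$. Differentiate
\eqref{eq:expanded} along mixtures of $\mu$ with point masses. This shows that
every point in the support of $\mu$ minimizes
$\frac12\norm\iota^2+\ip{m_\mu-2x}\iota+\theta b$ over $X$. Up to a constant,
this function is
\[
    W(z)=\int D(z,w)\,d\mu(w)-\ip v{\iota(z)}+\theta b(z).
\]
Suppose that the support has hyperbolic diameter $\Delta>0$. Let
$\gamma:[0,\Delta]\to X$ be the geodesic between two support points at that
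distance. Both endpoints minimize $W$, so
\begin{equation}
    (W\circ\gamma)'(\Delta)-(W\circ\gamma)'(0)\leq0.
    \label{eq:endpoints}
\end{equation}
For $w$ in the support, let $\gamma(t_w)$ be the foot of the perpendicular from
$w$ to the complete geodesic. The hyperbolic Pythagorean theorem gives
\[
    \cosh\dH(\gamma(t),w)=\cosh(t-t_w)\cosh\dH(\gamma(t_w),w).
\]
In particular, $|t_w|\leq\Delta$ and $|\Delta-t_w|\leq\Delta$, so
$t_w\in[0,\Delta]$. By \eqref{eq:approx},
\[
    W(\gamma(t))=\int\log\cosh(t-t_w)\,d\mu(w)+E(t),\qquad
    |E'|,|E''|\leq2\theta+2\norm v\leq0.3.
\]
On $[0,\infty)$, $\tanh$ is concave and subadditive, and
$\tanh\Delta\geq0.48\min\{2,\Delta\}$. The left side of \eqref{eq:endpoints} is
therefore at least
\[
    \int\bigl(\tanh(\Delta-t_w)+\tanh t_w\bigr)d\mu(w)-0.3\min\{2,\Delta\}
    \geq0.18\min\{2,\Delta\}>0.
\]
This is a contradiction. So $\mu$ is a point mass at some $z$, and the first
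term of $W$ has zero derivative at $z$. If $z_2>1$, moving vertically downward
at unit speed stays in $X$ and changes $W$ at rate at most $2\norm v-\theta<0$.
Hence $z\in\Gamma$, and \eqref{eq:envelope} gives the claim.
\end{proof}

Put $r_0=\theta/8=1/80$. Point masses give
$V\leq\dist(\cdot,\iota(\Gamma))^2$. Conversely, $V(x)\leq r_0^2$ implies
$\norm{\nabla V(x)}\leq\theta/4$, so Lemma~\ref{lem:atom} applies. Thus
$\{V\leq r_0^2\}$ is exactly the closed $r_0$-neighborhood of $\iota(\Gamma)$.
The lemma also shows that $\norm{\nabla V}\geq2r_0$ wherever $V\geq r_0^2$.

Let $S=8\sqrt n$ and $g(x)=V(Sx)-r_0^2$. The feasible set of $g$ lies in
$\frac12\B$. We have $L_g\leq6S^2$, and $\norm{\nabla g}\geq2r_0S$ on
$\{g\geq0\}$. For $\norm x=1$, we have
$\ip{\nabla g(x)}x\geq2S(S-2\sqrt n)\geq2r_0S$. Hence
$\kappa(\C)\leq3S/r_0=1920\sqrt n$.

\paragraph{Length of feasible paths.}
Consider a path of length $\mathcal L$ in $\{V\leq r_0^2\}$ between the images
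of the endpoints $(\pm\sqrt{e^{2n}-1},1)$ of $\Gamma$. Cut it into
$\lceil2\mathcal L\rceil$ pieces of length at most $1/2$. To each division
point, assign a point of $\Gamma$ whose image is within $r_0$ of it, using the
endpoints of $\Gamma$ at the two ends. Consecutive assigned points $z,w$ have
$D(z,w)\leq1/2$. By \eqref{eq:approx},
\[
    1+\tfrac12(z_1-w_1)^2=\cosh\dH(z,w)\leq e^{0.6},
\]
so $|z_1-w_1|\leq2$. Therefore
$\lceil2\mathcal L\rceil\geq\sqrt{e^{2n}-1}\geq e^n-1$, and
$\mathcal L\geq(e^n-2)/2$. Dividing by $S$ completes the proof. \qed

\section{Proofs for Higher Dimensions}
We use four published results. Turing machines are run on empty input.
\begin{itemize}
\setlength{\itemsep}{2pt}
\item[(F1)] From a Turing machine $M$ one can compute a finite presentation of
a group $G_M$ with $H_1(G_M)=H_2(G_M)=0$ that is trivial exactly when $M$ halts.
This is the algebraic step in Novikov's theorem; see
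\citet{nabutovsky1995,chernavsky2006}.
\item[(F2)] A compact contractible smooth manifold of dimension at least six
with simply connected boundary is diffeomorphic to a ball
\citep[Section~9]{milnor1965}.
\item[(F3)] First-order statements over the real field are decidable, and
compact semialgebraic pairs defined over $\mathbb Q$ can be triangulated
effectively \citep{basu2006}.
\item[(F4)] The longest running time of a halting machine with at most $n$
states eventually exceeds every computable function of $n$ \citep{rado1962}.
\end{itemize}

\subsection{Encoding a Machine in a Feasible Set}
\begin{lemma}[Effective domains]
\label{lem:domains}
Fix $d\geq6$. From $M$ one can compute a rational polynomial $q$ and an integer
$j_M\geq4$ such that $\C_M=\{x\in\B:q(x)\leq0\}\subset\frac12\B$ has smooth
boundary and is $(1/j_M)$-regular. If $M$ halts, $\C_M$ is diffeomorphic to
$\B$. Otherwise $\Lambda(\C_M)=\infty$.
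\end{lemma}

\begin{proof}
Call $q$ \emph{suitable} if $\nabla q\neq0$ on its zero set in $\B$, its
sublevel set in $\B$ is acyclic and lies in $\frac12\B$, and both that set and
its boundary are connected with fundamental group isomorphic to $G_M$. We first
show that a suitable $q$ exists.

The presentation complex of $G_M$ has $H_1=0$ and free $H_2$. Since
$H_2(G_M)=0$, Hopf's theorem shows that a basis of this $H_2$ is represented by
spheres. Attaching $3$-cells along them gives a finite acyclic complex with
fundamental group $G_M$. We may take it to be simplicial, of dimension at most
three. Map it into $\R^d$, linearly on simplices, with generic vertices. For
$d\geq7$, this is an embedding.

For $d=6$, there are finitely many double points, all interior to
$3$-simplices. We handle them by Stallings' device
\citep[see][]{dranishnikov1993}. Join the two preimages of each double point by
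a polygonal arc that avoids the other singular points. The image of this arc is
a simple loop. Add the cone over the loop from a generic apex. An edge and a
$3$-simplex span an affine space of dimension at most five, so the cone is an
embedded disk that meets the existing polyhedron only in its base. Up to
homotopy, each double point adds an edge, and the disk collapses that edge onto
the arc. The homotopy type is therefore the original one.

In both cases we obtain an acyclic polyhedron $Y\subset\R^d$ of codimension at
least three, with $\pi_1(Y)\cong G_M$. Let $N$ be a smooth regular neighborhood
of $Y$ \citep{hirsch1962}. Then $N\simeq Y$ and
$\partial N\simeq N\setminus Y$. By general position, $\partial N$ is connected
and $\pi_1(\partial N)\cong G_M$. Scale $N$ into $\frac14\B$, and take a smooth
description of $N$ with zero as a regular value. A rational polynomial that is
close enough to it in $C^1(\B)$ has a diffeomorphic sublevel set, and so is
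suitable.

By (F3), all the requirements of suitability are decidable except for the two
group isomorphisms. When those hold, they can be verified by enumerating Tietze
transformations. A parallel search over all $q$ therefore finds a suitable one.
Being $(1/j)$-regular is a first-order statement that holds for large $j$, so we
can also find $j_M$. If $M$ halts, (F2) applies. Otherwise $\C_M$ is not simply
connected, so it is not a retract of $\B$.
\end{proof}

\begin{lemma}[Growth of retraction constants]
\label{lem:growth}
Let $\Lambda^*(n)$ be the maximum of $\Lambda(\C_M)$ over halting machines with
at most $n$ states. Then $\Lambda^*$ eventually exceeds every computable
function.
\end{lemma}

\begin{proof}
Fix an integer $k$. For a finite set $Z\subset\B\cap\mathbb Q^d$, (F3) decides
whether some $k$-Lipschitz map $Z\to\C_M$ fixes $Z\cap\C_M$. Suppose that such a
map exists for every $Z$. A diagonal argument then gives one on
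$\B\cap\mathbb Q^d$. Its continuous extension to $\B$ is a retraction, since
rational points are dense in $\C_M$. Thus the search for a set $Z$ with no such
map terminates exactly when $\Lambda(\C_M)>k$.

Alternate the steps of this search with the steps of $M$, and let $t(M,k)$ count
the rounds until one of them stops. By Lemma~\ref{lem:domains}, one of them
always does, so $t$ is total and computable. If $M$ halts and
$\Lambda(\C_M)\leq k$, then $t(M,k)$ is the running time of $M$. Now let $F_1$ be
computable. Whenever $\Lambda^*(n)\leq F_1(n)$, every halting machine with at
most $n$ states stops within $\max_Mt(M,F_1(n))$ steps, where the maximum is
over all machines with at most $n$ states. This bound is computable. By (F4),
there are only finitely many such $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noncomputable}}
By Theorem~\ref{thm:paths}(a), it suffices to prove the bounds on $\Lambda$ and
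then apply them to $2^{2+9F^2}$. We may assume that $F$ is nondecreasing.

\paragraph{Fixed dimension.}
Let $J(n)$ be a strictly increasing computable bound on $j_M$ over machines with
at most $n$ states. Suppose that $J(n)\leq j<J(n+1)$. For large $n$,
Lemma~\ref{lem:growth} gives a halting $M$ with at most $n$ states and
$\Lambda(\C_M)>F(J(n+1))\geq F(j)$. The set $\C_M$ is a $(1/j)$-regular ball,
which proves (a).

\paragraph{Fixed regularity.}
Start from the sets $\C_M\subset\R^6$. Fix a smooth $\omega:\R^6\to[0,1]$ that
equals one for $\norm x\leq3$ and zero for $\norm x\geq4$. Define
\[
    \Theta(x)=c_0\bigl(\omega(x-i)\,(1,\ x-i)\bigr)_{i\in\mathbb Z^6}.
\]
Only a bounded number of blocks are nonzero near any point. We can therefore
choose absolute constants $c_0>0$ and $c_1\geq1$ with
\begin{equation}
    \norm\Theta\leq\tfrac14,\qquad \norm{D\Theta},\norm{D^2\Theta}\leq c_1,\qquad
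    \norm{\Theta(x)-\Theta(y)}\geq c_1^{-1}\min\{1,\norm{x-y}\}.
    \label{eq:spread}
\end{equation}
For the last inequality, use a block with $\norm{x-i}\leq2$. If
$\norm{x-y}\leq1$, the two blocks differ by $c_0\norm{x-y}$. If
$\norm{x-y}>1$ and $\omega(y-i)\leq0.9$, their first entries differ by at least
$0.1c_0$. In the remaining case $\norm{y-i}\leq4$, and their other entries
differ by at least $0.6c_0$ in norm.

Only a computable number $d_M\geq9$ of coordinates can be nonzero on $j_M\B$.
On that ball, we regard $\Theta$ as a map into $\R^d$, for any $d\geq d_M$. A
closed set $A$ has reach at least $\varrho$ if and only if
\[
    \dist\bigl(y-x,\operatorname{Tan}(A,x)\bigr)\leq\norm{y-x}^2/(2\varrho)
    \qquad(x,y\in A)
\]
\citep[Theorem~4.18]{federer1959}. The set $A=j_M\C_M$ has reach at least one.
Put $A'=\Theta(A)$. The differential of $\Theta$ maps tangent cones of $A$ into
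those of $A'$. For $x,y\in A$ with $\norm{x-y}\leq1$, Taylor's formula and
\eqref{eq:spread} give
\[
    \dist\bigl(\Theta(y)-\Theta(x),\operatorname{Tan}(A',\Theta(x))\bigr)
    \leq c_1\norm{x-y}^2\leq c_1^3\norm{\Theta(y)-\Theta(x)}^2.
\]
For $\norm{x-y}>1$, the same distance is at most
$\norm{\Theta(y)-\Theta(x)}\leq c_1\norm{\Theta(y)-\Theta(x)}^2$. Thus $A'$ has
reach at least $4R_0$, where $R_0:=1/(8c_1^3)$.

Let $\C'\subset\frac12\B$ be the closed $R_0$-neighborhood of $A'$ in $\R^d$. We
use \citet[Theorem~4.8]{federer1959}. Each boundary point of $\C'$ has the form
$p+R_0n$, with $p$ its nearest point in $A'$, and $\dist(p+2R_0n,A')=2R_0$. The
balls centered at $p$ and $p+2R_0n$ show that $\C'$ is $R_0$-regular. The
projection $\C'\to A'$ is a $2$-Lipschitz deformation retraction, and
$\C'\setminus A'$ deforms onto $\partial\C'$ along normal segments. If $M$
halts, $A'$ is a smooth ball of codimension at least three. Then $\C'$ is
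contractible with simply connected boundary. Applying (F2) to a compatible
smooth structure shows that $\C'$ is an $R_0$-regular ball.

If $\Pi$ is a retraction onto $\C'$, then
$x\mapsto j_M^{-1}\Theta^{-1}\bigl(\Pset_{A'}\Pi\,\Theta(j_Mx)\bigr)$ is a
retraction onto $\C_M$. Since $A$ has diameter at most $j_M$,
\eqref{eq:spread} shows that $\Theta^{-1}$ is $c_1j_M$-Lipschitz on $A'$. Hence
\[
    \Lambda(\C_M)\leq2c_1^2j_M\,\Lambda(\C').
\]
Let $\bar d(n)$ be a strictly increasing computable bound on $d_M$ over machines
with at most $n$ states. Suppose that $\bar d(n)\leq d<\bar d(n+1)$. For large
$n$, Lemma~\ref{lem:growth} gives a halting $M$ with at most $n$ states and
$\Lambda(\C_M)>\lceil2c_1^2\rceil J(n)F(\bar d(n+1))$. Then
$\Lambda(\C')>F(d)$, which proves (b). \qed

\section{Proofs for the Averaged Slope Condition}

\subsection{Proof of Theorem~\ref{thm:universal}}
Recall that $a=R/100$. Put $\tau=a/(8d)$, and let $v_d$ be the volume of $\B$.
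For $x\notin\C$, define
\[
    u(x)=-\tau\log\left(\frac1{v_da^d}\int_\C\exp(-\norm{x-y}/\tau)\,dy\right).
\]
Let $\E_x$ denote expectation over $y\in\C$ with density proportional to the
integrand. Write $\varrho=\norm{x-y}$ and $w=(x-y)/\varrho$. Differentiation
gives
\begin{equation}
    \nabla u=\E_xw,\qquad
    \nabla^2u=\E_x\frac{I-ww^\top}\varrho-\frac{\operatorname{Cov}_x(w)}\tau,\qquad
    \Delta u\leq\frac ds-\frac{1-\norm{\nabla u}^2}\tau.
    \label{eq:softmin}
\end{equation}
Thus $\norm{\nabla u}\leq1$, and $\norm{\nabla^2u}\leq1/\tau$ on $\{s>a/2\}$.

We have $\int_{\R^d}\exp(-\norm y/(2\tau))\,dy=v_d\,d!\,(2\tau)^d\leq v_da^d$.
This gives $u\geq0$ and $\E_x\exp(\varrho/(2\tau))\leq\exp(u/\tau)$. The inner
tangent ball of radius $a$ at a point of $\C$ nearest to $x$ lies within
distance $s+2a$ of $x$, so $u\leq s+2a$. Jensen's inequality now yields
\begin{equation}
    \E_x\varrho\leq2u\leq2s+4a.
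    \label{eq:mean-distance}
\end{equation}

Suppose that $a\leq s(x)\leq3a$, and put $n=\nabla s(x)$. The outer tangent ball
has center $x+(R-s)n$ and misses $\C$. Expanding
$\norm{y-x-(R-s)n}^2\geq R^2$ gives $\ip{x-y}n\geq s-\varrho^2/R$ for all
$y\in\C$. By Jensen's inequality and \eqref{eq:mean-distance},
\[
    \ip{\nabla u}n\geq\frac s{\E_x\varrho}-\frac{\E_x\varrho}R
    \geq\frac16-\frac1{10}=\frac1{15}.
\]
Lemma~\ref{lem:glue} therefore applies with $H=1/\tau$ and $M=5a$. It gives a
description with $\sbd=1$, with $|g|\leq2$ on $\B$, and with
$\norm{\nabla g}\geq1/30$ on $\{0\leq s\leq3a\}$. We may take $L_g=cd/R$ with
$c\geq1$. For $\norm x\geq3/4$, we have $\nabla g=\nabla u$ and
\[
    \ip w{\frac x{\norm x}}\geq\frac{\norm x-1/2}{\norm x+1/2}\geq\frac15.
\]
So $\slope_g\geq1/5$ at these points of $\B$.

Put $r=1/(60L_g)<1/4$, and let $x$ be infeasible with $\slope_g(x)<1/60$. Then
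$\norm x<3/4$. The closed ball of radius $r$ about $x$ lies in $\B$, and
$\norm{\nabla g}<1/30$ on it. This ball misses $\{0\leq s\leq3a\}$ and is
connected, so it lies in $\{s>3a\}$. There $g-u$ is constant, and
\eqref{eq:softmin} gives $\Delta g\leq d/(3a)-4d/a\leq-d/a$. Thus
$g+\norm{\cdot-x}^2/(2a)$ is superharmonic on the ball. The mean-value
inequality gives
\[
    \E\,g(x+r\xi)\leq g(x)-\delta,\qquad \delta=\frac{r^2}{2a}=\Theta(R/d^2).
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:algorithm}}
\paragraph{Reaching the feasible set.}
The step $x^+=\Pset_\B(x-\nabla g(x)/L_g)$ satisfies
$L_g(x-x^+)\in\nabla g(x)+N_\B(x^+)$. By smoothness,
\[
    g(x^+)\leq g(x)-\frac{L_g}2\norm{x^+-x}^2,\qquad
    \slope_g(x^+)\leq2L_g\norm{x^+-x}.
\]
Put $\eta=\min\{\delta,\sigma^2/(8L_g)\}$, and consider the nonnegative potential
$g-\min_\B g+\eta\mathbf 1_{\{g>0\}}$. If $x^+$ is feasible, the indicator term
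drops by $\eta$. If $x^+$ is infeasible with slope at least $\sigma$, then $g$
drops by at least $\sigma^2/(8L_g)$. Otherwise, the random step lowers $g$ by at
least $\delta$ in expectation. Each round thus lowers the potential by at least
$\eta$ in conditional expectation. Summing gives the stated bound on the
expected number of rounds.

\paragraph{Proximal points remain feasible.}
Since $\sbd>0$, the function $g$ attains its minimum over $\B$ in $\inte\C$.
The gradient vanishes at this minimizer, which is within $1/2$ of $\partial\C$.
Hence $R_g:=\sbd/L_g\leq1/2$, and $\norm{\nabla g}\leq3L_g/2$ on $\B$. Note also
that $\beta\geq20G_f/R_g$. For the map $Q$ in \eqref{eq:prox} and $x\in\B$, we
claim that
\begin{equation}
    \dist(x,\C)\leq G_f/\beta\quad\Longrightarrow\quad Q(x)\in\C.
    \label{eq:invariant}
\end{equation}
Let $y=Q(x)$ and $p\in\Pset_\C(x)$. Comparing $y$ with $p$ gives
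\[
    \frac\beta2\bigl(\norm{y-x}^2-\norm{p-x}^2\bigr)\leq f(p)-f(y)
    \leq G_f\bigl(\norm{y-x}+\norm{p-x}\bigr).
\]
So $\norm{y-x}\leq3G_f/\beta$ and $\dist(y,\C)\leq4G_f/\beta\leq R_g/5$. In
particular, $y\in\inte\B$. If $y$ were infeasible, we would have
$\norm{\nabla g(y)}\geq4\sbd/5$ and
$\beta(x-y)\in\partial f(y)+\lambda\nabla g(y)$. Taking norms would give
$3G_f\geq8G_f-G_f$, which is false. This proves \eqref{eq:invariant}.

\paragraph{Stationarity.}
We use the following result of \citet[Lemmas~1 and~9 and
Appendix~C.4]{deng2026}, whose proof does not use \eqref{eq:sigmas}. Let
$m=\beta-\ell-\lambda L_g>0$ and
$G_H=G_f+\lambda\max_\B\norm{\nabla g}+2\beta$. Let $\Delta_0$ bound the initial
gap of $f+\lambda[g]_+$ on $\B$, and put
$e_*=\epsilon^2/(48\beta(1+\beta/m))$. With
\[
    T=\max\{2,\lceil48\beta\Delta_0/\epsilon^2\rceil\},\qquad
    K=\widetilde O\bigl(1+(m+G_H^2/m)/e_*\bigr),
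\]
there is an event of probability at least $2/3$ on which
\[
    \norm{x_{t+1}-Q(x_t)}^2\leq2e_*/m\quad(0\leq t<T),\qquad
    \beta\norm{x_J-Q(x_J)}\leq\epsilon.
\]

Apply this conditionally on $x_0$. Here $m=\beta/2$ and $G_H\leq4\beta$. We may
take $\Delta_0=2G_f$, because $x_0$ is feasible. Thus
$TK=\widetilde O(G_f\beta^3\epsilon^{-4})$. On the event above,
$\norm{x_{t+1}-Q(x_t)}\leq\epsilon/(6\beta)\leq G_f/\beta$. Induction with
\eqref{eq:invariant} shows that every $Q(x_t)$ is feasible.

Put $y=Q(x_J)\in\C\subset\inte\B$. Its optimality condition reads
$\beta(x_J-y)=v+\mu\nabla g(y)$, with $v\in\partial f(y)$, $\mu\in[0,\lambda]$
and $\mu g(y)=0$. The left side has norm at most $\epsilon$. Since $y\in\C$, we
have $\norm{\hat x-x_J}\leq\norm{y-x_J}$, and therefore
$\norm{\hat x-y}\leq2\epsilon/\beta$. \qed

\end{document}
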